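\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Many}{\mathcal{M}_{\mathrm{any}}}
\newcommand{\Mloc}{\mathcal{M}_{\mathrm{loc}}}
\newcommand{\Risk}{\mathcal{R}_n}
\newcommand{\heta}{\widehat{\eta}}
\newcommand{\htheta}{\widehat{\theta}}

\title[Six Regressions for One Odds Ratio]{Six Regressions for One Odds Ratio: Sharp Limits of Robustness for the Average Adjusted Association}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
The Average Adjusted Association (AAA) is the mean conditional log odds ratio between a binary outcome and a binary exposure. Its prospective and retrospective debiased estimators together use six nuisance regressions, and their theory asks for error $o(n^{-1/4})$ in each. We determine how far this can be relaxed under random sampling and strong overlap, when the fits are black boxes subject only to $L_2$ error bounds. We find the minimax rate for every vector of six bounds, and a necessary and sufficient condition for efficient estimation. One estimator attains both without knowing the bounds. If bounds $s_1\le\dots\le s_6$ may be attached to the fits in any order, the rate is $n^{-1/2}+s_3s_4$. By contrast, the least worst-case bias of an estimating equation built from the six fits alone has order $s_4s_5$, and we construct an equation that attains it. When the order may change with the covariates, $n^{-1/2}+s_4s_5$ is the minimax rate among all estimators.
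\end{abstract}

\maketitle

\section{INTRODUCTION}\label{sec:intro}

The odds ratio can be computed in two directions: from the distribution of the outcome given the exposure, or from that of the exposure given the outcome \citep{cornfield1951}. An analyst who adjusts for confounders therefore has two sets of regressions to work with, and either set suffices if it is accurate. With many confounders, however, it is seldom known which regressions are accurate.

To be specific, let $Y$ and $T$ be binary, and let $\OR(x)$ be their odds ratio given confounders $X=x$. \citet{junlee2023} proposed the summary $\theta_0:=\Exp\{\log\OR(X)\}$, the \emph{average adjusted association}, along with two double/debiased machine learning (DML) estimators in the sense of \citet{chernozhukov2018}. The prospective estimator uses three regressions, and the retrospective one uses three others. Each is efficient if its own three regressions have $L_2$ error $o(n^{-1/4})$, and the authors advise computing both. Anyone who follows this advice holds six fitted functions for a conditional $2\times2$ table with three degrees of freedom.

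In this paper, we determine what that redundancy is worth. We assume random sampling and a known positive lower bound on the cell probabilities. The six fits come from independent data, may contradict one another, and are restricted only by bounds $\delta_1,\dots,\delta_6$ on their $L_2$ errors. There are three main results.

First, the minimax rate is $n^{-1/2}+\tau\lambda$, where $\lambda$ and $\tau$ are explicit functions of the six bounds. They measure how well the fits determine the table and the odds ratio, respectively. Uniformly efficient estimation is possible if and only if $\lambda\to0$ and $\tau\lambda=o(n^{-1/2})$. A single estimator, which is not told the bounds, attains the rate and is efficient whenever any estimator can be. For example, it is efficient if some unknown three of the fits have error $o(n^{-1/4})$ and the others are arbitrary. This holds for 18 of the 20 triples, and it is impossible for the remaining two.

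Second, no estimating equation built from the fits alone can do as well. Let $s_1\le\dots\le s_6$ be the sorted bounds, and suppose that they may be attached to the fits in any order. Then the minimax rate is $n^{-1/2}+s_3s_4$, whereas the least worst-case bias of such an equation has order $s_4s_5$. To attain the latter, we construct a score whose bias at each $x$ is at most a constant times the product of the fourth and fifth smallest errors at $x$.

Third, different fits may fail in different parts of the covariate space. In that case $n^{-1/2}+s_4s_5$ is the minimax rate among all estimators. Table~\ref{tb:summary} shows what these results say about the number of fits that can be wrong.

\begin{table}[htbp]
\centering
\caption{Optimal order of error, apart from $n^{-1/2}$, when $k$ unidentified fits are arbitrary and the others have error at most $r$}\label{tb:summary}
\begin{tabular}{lcccc}
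\hline
 & $k\le1$ & $k=2$ & $k=3$ & $k\ge4$\\
\hline
All estimators & $r^2$ & $r^2$ & $r$ & $1$\\
Estimating equations built from the fits & $r^2$ & $r$ & $1$ & $1$\\
All estimators, failures varying with $x$ & $r^2$ & $r$ & $1$ & $1$\\
\hline
\end{tabular}
\end{table}

\paragraph{Related Literature}

We use the structure-agnostic framework of \citet{balakrishnan2023}. The closest result is due to \citet{jin2025}, whose examples include $\theta_0$ under the name log-odds difference. Given one outcome fit with error $a$ and one fitted weight function with error $b$, they show that the DML rate $n^{-1/2}+ab+a^2$ is optimal. Our rate takes this form when the three retrospective fits are unrestricted. Their model has no redundant fits, so the questions of which fits to trust and how to combine them do not arise there. \citet{coston2022} give a similar upper bound for $\exp(\theta_0)$ in case-control studies. \citet{gu2026} improve on DML by using the function class of a learner, which is information that we do not assume.

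The doubly robust estimators of \citet{chen2007} and \citet{tchetgen2010} combine a prospective and a retrospective model, but they require a correct model for the odds ratio itself. For functionals that already have a doubly robust score, \citet{han2013} and \citet{cui2024} allow several candidates for each nuisance function, and \citet{vanderlaan2024} gain robustness by calibrating the fits. Our six fits estimate six different functions that are tied together by nonlinear identities. Incompatible conditional distributions are studied for other purposes by \citet{arnold1989} and \citet{mure2017}.

We borrow three techniques. The step that reconciles the fits is defensive forecasting with a separate loss for each expert, due to \citet{chernov2009}; see also \citet{chernov2010}. Averaging a score along sequentially updated fits follows \citet{luedtke2016}. The lower bounds compare mixtures over fine partitions, as in \citet{robins2009} and \citet{balakrishnan2023}. We prove the versions that we need.

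\section{SIX REGRESSIONS}\label{sec:setup}

Write $W=(Y,T)$ and $w=(y,t)$, and let $X$ take values in $\mathbb{R}^d$. A \emph{table} is a probability vector $p=(p_w)$ on $\{0,1\}^2$. The true table is $\pi(x)$, where $\pi_w(x):=\Pr(W=w\mid X=x)$.

\begin{assumption}\label{ass:overlap}
The pairs $(W_i,X_i)$, $i=1,\dots,n$, are independent with law $P$. For a known $\epsilon\in(0,1/4)$ and all $x$, $\pi(x)$ lies in the set $\Delta$ of tables whose entries are at least $\epsilon$.
\end{assumption}

Throughout, $c$ and $C$ are positive constants that depend only on $\epsilon$ and may change from line to line. In particular, they do not depend on $d$. Let $\sigma_w:=(-1)^{y+t}$, and define
\[
F(p):=\sum_w\sigma_w\log p_w,\qquad \psi(w,p):=F(p)+\frac{\sigma_w}{p_w}.
\]
Then $\theta_0=\Exp F\{\pi(X)\}$. At each of the four values of $W$, both forms of the efficient influence function in \citet[Theorem 3.1]{junlee2023} equal $\psi\{W,\pi(X)\}-\theta_0$. Its variance, the nonparametric efficiency bound, is
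\begin{equation}\label{eq:V}
V=\operatorname{Var}F\{\pi(X)\}+\Exp\sum_w\frac{1}{\pi_w(X)}\in[16,C].
\end{equation}

The six regressions are the following functions of a table:
\begin{align*}
\eta_1(p)&:=p(Y=1\mid T=0), & \eta_2(p)&:=p(Y=1\mid T=1), & \eta_3(p)&:=p(Y=1),\\
\eta_4(p)&:=p(T=1\mid Y=0), & \eta_5(p)&:=p(T=1\mid Y=1), & \eta_6(p)&:=p(T=1).
\end{align*}
Each has the form $\eta_j(p)=p(A_j)/p(B_j)$, where $B_j$ is the conditioning event and $A_j\subset B_j$. For $j=3,6$, $B_j$ is all of $\{0,1\}^2$. We call $\{1,2,3\}$ and $\{4,5,6\}$ the \emph{pure} triples, and the other 18 triples \emph{mixed}. Every mixed triple determines the table. A pure triple determines the odds ratio, but it does not determine the table when $Y$ and $T$ are independent. The prospective DML estimator averages $\psi$ at the table fitted from $\{1,2,6\}$, and the retrospective one uses $\{3,4,5\}$.

\begin{assumption}[First Stage]\label{ass:fits}
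The fits $\heta=(\heta_1,\dots,\heta_6)$ are nonrandom measurable functions from $\mathbb{R}^d$ to $[\epsilon,1-\epsilon]$.
\end{assumption}

Assumption~\ref{ass:fits} amounts to conditioning on a separate training sample. The true regressions lie in $[\epsilon,1-\epsilon]$, so truncating a fit to this range cannot increase its error.

For $\delta\in[0,1]^6$, let $\M(\delta)$ be the set of pairs $(P,\heta)$ that satisfy both assumptions and
\[
\Exp\bigl[\heta_j(X)-\eta_j\{\pi(X)\}\bigr]^2\le\delta_j^2\qquad(j=1,\dots,6).
\]
The value $\delta_j=1$ leaves the $j$th fit unrestricted. The minimax risk over a set $\M$ of pairs is
\[
\Risk(\M):=\inf_{\widetilde\theta}\ \sup_{(P,\heta)\in\M}\Exp|\widetilde\theta-\theta_0|,
\]
where $\widetilde\theta$ may use the sample, the entire functions $\heta$, and knowledge of $\M$.

\section{MINIMAX LOWER BOUND}\label{sec:lower}

The six bounds enter the minimax rate through two numbers:
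\begin{equation}\label{eq:taulambda}
\lambda:=\min_{I\text{ a mixed triple}}\ \max_{j\in I}\delta_j,\qquad
\tau:=\min\bigl\{\lambda,\ \max(\delta_1,\delta_2),\ \max(\delta_4,\delta_5)\bigr\}.
\end{equation}

\begin{theorem}\label{thm:lower}
Suppose that Assumptions~\ref{ass:overlap} and~\ref{ass:fits} hold. For all $n\ge1$ and $\delta\in[0,1]^6$,
\[
\Risk\{\M(\delta)\}\ge c\,(n^{-1/2}+\tau\lambda).
\]
\end{theorem}

The proof moves the table along a line on which the most accurate regressions are constant or nearly so. Rapid oscillation along this line, as a function of $x$, cannot be detected in the sample, but it changes $\theta_0$ through the curvature of $F$. When the three best fits form a pure triple, the line is placed at distance of order $\tau/\lambda$ from independence.

For $0\le s_1\le\dots\le s_6\le1$, let $\Many(s)$ be the union of $\M(\delta)$ over all permutations $\delta$ of $s$. Any four indices contain a mixed triple, so $\lambda\le s_4$. Any three are mixed or contain $\{1,2\}$ or $\{4,5\}$, so $\tau\le s_3$. Both bounds are attained at $\delta=(s_1,s_3,s_2,s_4,s_5,s_6)$. Hence the largest value of $\tau\lambda$ over the permutations is $s_3s_4$.

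\section{AN ADAPTIVE ESTIMATOR}\label{sec:estimator}

We now construct an estimator that attains the lower bound for every $\delta$ at once. Control of the overall error of a fitted table would only give a remainder of order $\lambda^2$. To obtain $\tau\lambda$, we need a table that is about as accurate as each fit in that fit's own coordinate.

\subsection{Computational Algorithm}

For $v\in[\epsilon,1-\epsilon]$ and $q\in\Delta$, define the likelihood ratio
\[
\Lambda_j(w;v,q):=
\begin{cases}
v/\eta_j(q) & \text{if } w\in A_j,\\
(1-v)/\{1-\eta_j(q)\} & \text{if } w\in B_j\setminus A_j,\\
1 & \text{if } w\notin B_j.
\end{cases}
\]
Algorithm~\ref{alg} makes one pass through the sample and issues a table $q_i$ before it reads $W_i$. The weight $\omega_j$ records how much better the $j$th fit has predicted than these tables. Each table is chosen so that the total weight can hardly grow in expectation, whatever the true table is.

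\begin{algorithm}[htbp]
\KwIn{$\{(W_i,X_i):i=1,\dots,n\}$, the six fits $\heta$, and $\epsilon$}
\KwOut{an estimate $\htheta$ and its standard error $(\widehat V/n)^{1/2}$}
Set $\omega_{j,0}:=1$ for $j=1,\dots,6$\;
\For{$i=1,\dots,n$}{
Put $g_i(w,q):=\sum_j\omega_{j,i-1}\Lambda_j\{w;\heta_j(X_i),q\}\big/\sum_j\omega_{j,i-1}$\;
Choose $q_i\in\Delta$ such that $\sum_wp_w\,g_i(w,q_i)\le1+1/n$ for all $p\in\Delta$\;
Set $\omega_{j,i}:=\omega_{j,i-1}\Lambda_j\{W_i;\heta_j(X_i),q_i\}$ for $j=1,\dots,6$\;
}
Set $\htheta:=n^{-1}\sum_i\psi(W_i,q_i)$ and $\widehat V:=n^{-1}\sum_i\{\psi(W_i,q_i)-\htheta\}^2$\;
\caption{Reconciled estimator of $\theta_0$}\label{alg}
\end{algorithm}

The condition on $q_i$ needs to be checked only at the four vertices of $\Delta$. We show in the appendix that a fixed grid in $\Delta$ of mesh $c/n$ always contains a solution, and for definiteness we take the first one. The search is three-dimensional whatever the dimension of $X$, and no regression is refitted.

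\subsection{Risk and Asymptotic Distribution}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:overlap} and~\ref{ass:fits} hold. For all $n\ge1$, $\delta\in[0,1]^6$ and $(P,\heta)\in\M(\delta)$,
\begin{equation}\label{eq:expansion}
\Exp\Bigl|\htheta-\frac1n\sum_{i=1}^n\psi\{W_i,\pi(X_i)\}\Bigr|\le C(\tau+n^{-1/2})(\lambda+n^{-1/2}).
\end{equation}
Consequently, up to factors that depend only on $\epsilon$,
\[
\Risk\{\M(\delta)\}\asymp n^{-1/2}+\tau\lambda,\qquad
\Risk\{\Many(s)\}\asymp n^{-1/2}+s_3s_4,
\]
and $\htheta$ attains both rates.
\end{theorem}

Thus ignorance of which fits are accurate costs only a constant factor. Cross-fitting with a fixed number of folds is also covered: one runs the algorithm in each fold, applies \eqref{eq:expansion} conditionally on the other folds, and averages.

The next theorem gives the weakest condition on the six error bounds under which efficient estimation is possible.

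\begin{theorem}\label{thm:efficient}
Suppose that Assumptions~\ref{ass:overlap} and~\ref{ass:fits} hold with $\epsilon$ fixed. Let $\delta^{(n)}\in[0,1]^6$, and define $\tau_n$ and $\lambda_n$ by \eqref{eq:taulambda}. The following are equivalent.
\begin{enumerate}
\item[(a)] $\lambda_n\to0$ and $\sqrt n\,\tau_n\lambda_n\to0$.
\item[(b)] There are estimators $\widetilde\theta_n$ such that $(n/V)^{1/2}(\widetilde\theta_n-\theta_0)\to_d\mathbb{N}(0,1)$ uniformly over $\M(\delta^{(n)})$.
\end{enumerate}
Under \textup{(a)}, $(n/\widehat V)^{1/2}(\htheta-\theta_0)\to_d\mathbb{N}(0,1)$ and $\widehat V-V\to_p0$, uniformly over $\M(\delta^{(n)})$.
\end{theorem}

Suppose, for example, that three bounds equal $r_n$ and the others equal one. Condition (a) reads $r_n=o(n^{-1/4})$ for a mixed triple and fails for a pure triple. It can also hold when only two fits reach the fourth-root rate. If $\heta_1$ and $\heta_2$ have error $n^{-2/5}$, it suffices that any one of $\heta_4,\heta_5,\heta_6$ has error $o(n^{-1/10})$. The same Wald interval is valid in every case in which (a) holds.

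\section{FIXED SCORES AND LOCAL FAILURES}\label{sec:fixed}

Algorithm~\ref{alg} uses the sample to learn which fits to trust. The classical route to robustness is different: one finds a score whose form cancels the errors. We now determine how much can be achieved in that way.

For $v\in[\epsilon,1-\epsilon]^6$ and $p\in\Delta$, let $e_j(p,v):=|v_j-\eta_j(p)|$. Let $e_{(1)}(p,v)\le\dots\le e_{(6)}(p,v)$ be these errors in increasing order.

\begin{theorem}\label{thm:score}
For each $\epsilon\in(0,1/4)$ there is a bounded measurable function $\phi(w,v)$ such that, for all $v\in[\epsilon,1-\epsilon]^6$ and $p\in\Delta$,
\begin{align}
\Bigl|\sum_wp_w\phi(w,v)-F(p)\Bigr|&\le C\,e_{(4)}(p,v)\,e_{(5)}(p,v),\label{eq:bias}\\
\max_w|\phi(w,v)-\psi(w,p)|&\le C\,e_{(5)}(p,v).\label{eq:close}
\end{align}
\end{theorem}

So $\phi\{W,\heta(x)\}$ is conditionally unbiased for $\log\OR(x)$ at every $x$ where some four fits are correct, and it equals $\psi\{W,\pi(x)\}$ where some five are. Unbiasedness does not come from identifying the table, because several tables with different odds ratios can each agree with four of the fits. The score is unbiased for all of them at once. The main difficulty in the proof is to keep $C$ finite as these tables merge or approach independence.

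To state the converse, we need two definitions. A \emph{fixed score} on $\Many(s)$ is a function $m(w,x,\theta)$ that may depend on $\heta$, $s$ and $n$, but on no other data. We require that, for each $(P,\heta)\in\Many(s)$, there is a number $\theta_m$ such that $\Exp\,m(W,X,\theta)$ is finite, positive for $\theta<\theta_m$, and negative for $\theta>\theta_m$. Its \emph{bias} is $|\theta_m-\theta_0|$. Examples are the two DML scores, their averages, and the efficient score at any compromise table in $\Delta$ computed from the fits.

Next, let $\Mloc(s)$ be the set of pairs that satisfy Assumptions~\ref{ass:overlap} and~\ref{ass:fits} and
\[
\Exp\,e_{(k)}^2\{\pi(X),\heta(X)\}\le s_k^2\qquad(k=1,\dots,6).
\]
Here the errors are sorted separately at each $x$. This allows, for instance, the fit among cases to fail in some industries and the fit among the exposed to fail in others.

\begin{theorem}\label{thm:fixed}
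Suppose that Assumptions~\ref{ass:overlap} and~\ref{ass:fits} hold. For all $n\ge1$ and $0\le s_1\le\dots\le s_6\le1$, up to factors that depend only on $\epsilon$,
\[
\inf_{m\text{ fixed}}\ \sup_{\Many(s)}|\theta_m-\theta_0|\asymp s_4s_5,
\qquad
\Risk\{\Mloc(s)\}\asymp n^{-1/2}+s_4s_5 .
\]
The first rate is attained by $m=\phi\{w,\heta(x)\}-\theta$, and the second by $n^{-1}\sum_i\phi\{W_i,\heta(X_i)\}$.
\end{theorem}

The gap between Theorems~\ref{thm:upper} and~\ref{thm:fixed} can be as large as possible. If three unidentified fits are exact and three are arbitrary, then $\htheta$ converges at rate $n^{-1/2}$, while every fixed score has worst-case bias bounded away from zero.

\section{FURTHER DISCUSSIONS}\label{sec:discussion}

\subsection{Optimality for Given Fits}

Theorem~\ref{thm:lower} takes the worst case over the fits, and particular fits may permit a faster rate. The estimator $\htheta$ adapts to this as well, up to an enlargement of the bounds. Let $\M(\delta;\heta,Q)$ consist of the members of $\M(\delta)$ with the given fits $\heta$ and with $X\sim Q$.

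\begin{theorem}\label{thm:instance}
Suppose that Assumptions~\ref{ass:overlap} and~\ref{ass:fits} hold and that $Q$ has no atoms. For every member of $\M(\delta;\heta,Q)$,
\[
\Exp|\htheta-\theta_0|\le C\bigl[n^{-1/2}+\Risk\{\M(\delta';\heta,Q)\}\bigr],
\qquad \delta_j':=\min\{1,C(\delta_j+n^{-1/2})\}.
\]
\end{theorem}

\subsection{A Seventh Fit}

One can also fit $\log\OR(\cdot)$ directly \citep[e.g.,][]{ge2026}. Adaptation does not extend to such a fit.

\begin{theorem}\label{thm:seventh}
There are fits $\heta$ satisfying Assumption~\ref{ass:fits} and a function $\widehat\vartheta$ with the following property. Let $\M$ consist of the pairs $(P,\heta)$ satisfying Assumption~\ref{ass:overlap} for which either all six fits are exact or $\widehat\vartheta=\log\OR$. Then $\Risk(\M)\ge c$ for all $n$.
\end{theorem}

Under either alternative alone, a plug-in average has risk $O(n^{-1/2})$. The obstacle is noncollapsibility. Averaging tables with a common value of $\eta_j$ preserves that value, whereas averaging tables with a common odds ratio need not.

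\subsection{Agreement as a Diagnostic}

\citet{junlee2023} suggest comparing their two estimates as a check. A closed-form example shows that agreement can mislead even when the fits contain enough information for efficient estimation.

Let $\epsilon=1/8$ and let all cells of $\pi(x)$ equal $1/4$, so that $\theta_0=0$. Let $\heta_2=\heta_5=1/4$, and let the other four fits be exact. The prospective table is $(q_{00},q_{10},q_{01},q_{11})=(1/4,1/4,3/8,1/8)$, and the retrospective table is its transpose. Both DML estimators have mean $4/3-\log3\approx0.235$ and variance $24/n$.

At $n=17{,}816$, the size of their application, the standard deviation of each is $0.037$, and that of their difference is $0.007$. The two would agree closely on an association that does not exist. Here $\tau=\lambda=0$, so $\htheta$ is efficient, and the score of Theorem~\ref{thm:score} is exactly unbiased.

\section{CONCLUSIONS}

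When nothing is assumed about the six fits beyond their $L_2$ errors, the fourth-root requirement for the AAA can be replaced by $\lambda\to0$ and $\tau\lambda=o(n^{-1/2})$, and by nothing weaker. Reaching this limit requires checking the fits against data. An estimating equation built from the fits alone can reach $s_4s_5$, but not $s_3s_4$.

Our constants depend on $\epsilon$, and we have neither optimized them nor studied finite-sample performance by simulation. Outcomes whose probability vanishes with $n$, and outcome-based sampling, would need a separate analysis.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\section{Proofs of Theorems}

We write $|\cdot|$ for the maximum norm on $\mathbb{R}^4$. The functions $\eta_j$ and $\psi(w,\cdot)$ are bounded and Lipschitz on $\Delta$. Define the remainder
\[
G(p,q):=F(p)-F(q)-\sum_w\sigma_w\frac{p_w}{q_w}.
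\]
For tables $p$ and $q$, we have $\sum_wp_w\psi(w,q)=F(p)-G(p,q)$ and $G(p,p)=0$. Exchanging $Y$ and $T$ preserves $F$ and exchanges $(\eta_1,\eta_2,\eta_3)$ with $(\eta_4,\eta_5,\eta_6)$. We begin with three lemmas.

\begin{lemma}\label{lem:geometry}
Let $p,q\in\Delta$ and $d_j:=|\eta_j(p)-\eta_j(q)|$.
\begin{enumerate}
\item[(i)] For every mixed triple $I$, $|p-q|\le C\max_{j\in I}d_j$.
\item[(ii)] $|G(p,q)|\le C|p-q|\min\{|p-q|,\ \max(d_1,d_2),\ \max(d_4,d_5)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By symmetry, let $I$ have two elements in $\{1,2,3\}$. With $j\in\{1,2\}$ and $k\in\{4,5\}$, the nine such triples are of four kinds.
\begin{itemize}
\item For $\{1,2,6\}$, the cells are products of marginal and conditional probabilities.
\item For $\{j,3,6\}$, solve $\eta_3=(1-\eta_6)\eta_1+\eta_6\eta_2$ for the missing regression, and use the first case.
\item For $\{1,2,k\}$, the three odds give the ratios of all the cells, and we normalize.
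\item For $\{j,3,k\}$, $\eta_3$ and $\eta_k$ give both cells with one value of $Y$. The odds of $\eta_j$ give a third cell, and subtraction gives the fourth.
\end{itemize}
In each case, the formula for the table is smooth on $(0,1)^3$, and hence Lipschitz on $[\epsilon,1-\epsilon]^3$.

(ii) Put $r_w:=p_w/q_w\in[\epsilon,1/\epsilon]$ and $h(r):=\log r-r$. Then
\[
G(p,q)=\{h(r_{11})-h(r_{01})\}-\{h(r_{10})-h(r_{00})\}.
\]
Since $h'(r)=(1-r)/r$, we have $|h'|\le C|p-q|$ between any two of the $r_w$. For $t=0,1$,
\[
r_{1t}-r_{0t}=\frac{p(T=t)}{q(T=t)}\cdot\frac{\eta_{1+t}(p)-\eta_{1+t}(q)}{\eta_{1+t}(q)\{1-\eta_{1+t}(q)\}} .
\]
Thus $|G(p,q)|\le C|p-q|\max(d_1,d_2)\le C|p-q|^2$. The remaining bound follows by symmetry.
\end{proof}

\begin{lemma}\label{lem:line}
Let $j\le3<k$. There is a line $\ell(u)=p^\circ+uh$ with $|h|=1$ such that, for $|u|\le c$, we have $\ell(u)\in\Delta$, both $\eta_j\{\ell(u)\}$ and $\eta_k\{\ell(u)\}$ are constant, and $|(F\circ\ell)''(u)|\ge c$.
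\end{lemma}

\begin{proof}
The conditions $\eta_j=\eta_k=1/2$ are two linear equations on a three-dimensional affine space. They hold at the uniform table, and so on a line through it with some direction $h$. Let $f$ be $F$ along this line. Then $f'(u)=\sum_w\sigma_wh_w/(1/4+uh_w)$ is a rational function that vanishes at infinity.

If $f''$ vanished near zero, then $f'$ would vanish identically, and $f=f(0)=0$ near zero. The corresponding tables would make $Y$ and $T$ independent, with $\eta_3=\eta_j=1/2$ and $\eta_6=\eta_k=1/2$. They would all be uniform, a contradiction. Hence $f''\ne0$ at some point $p^\circ$ of the line whose entries exceed $\epsilon$, and the claim follows by continuity.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $Q$ have no atoms, and let $U$ be a random element independent of $X\sim Q$. Let $\pi^0$ and $\pi^1$ be measurable $\Delta$-valued functions with $\Exp\pi^0(x,U)=\Exp\pi^1(x,U)$ for every $x$. For $a=0,1$, put $\theta^a:=\Exp F\{\pi^a(X,U)\}$.

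Split $\mathbb{R}^d$ into $N$ sets of mass $1/N$, and draw independent copies $U_1,\dots,U_N$ of $U$. Let $P^a_N$ be the random law with $X\sim Q$ and with $\pi(x)=\pi^a(x,U_l)$ on the $l$th set. Fix $n$ and let $N\to\infty$.
\begin{enumerate}
\item[(i)] The total variation distance between $\Exp(P_N^0)^{\otimes n}$ and $\Exp(P_N^1)^{\otimes n}$ tends to zero.
\item[(ii)] For bounded measurable $g$, the table of $P_N^a$ satisfies $\int g\{x,\pi(x)\}\,dQ(x)\to_p\Exp\,g\{X,\pi^a(X,U)\}$.
\item[(iii)] If, for one $\heta$ and both $a$, $(P_N^a,\heta)\in\M$ with probability tending to one, then $\Risk(\M)\ge|\theta^1-\theta^0|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
With probability at least $1-n^2/N$, the $X_i$ lie in distinct sets. Given such covariates, the $W_i$ are independent with tables $\Exp\pi^a(x,U)$ at $x=X_i$, and these do not depend on $a$. This proves (i). The integral in (ii) has the stated mean and is a sum of $N$ independent terms of size $O(1/N)$, so its variance tends to zero.

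For (iii), we may truncate any estimator $\widetilde\theta$ to the bounded interval $F(\Delta)$. By (ii), its maximal risk is at least $\Exp^a|\widetilde\theta-\theta^a|-o(1)$, where $\Exp^a$ refers to the $a$th mixture. By (i) and the triangle inequality, the sum of these two expectations is at least $|\theta^1-\theta^0|-o(1)$.
\end{proof}

\bigskip
\noindent
\textbf{Proof of Theorem \ref{thm:lower}: }
For the term $n^{-1/2}$, let $X$ take two values, at which the tables are fixed members of $\Delta$ with different values of $F$. Let all the fits be exact. Give the first value probability $1/2$ or $1/2+1/(4\sqrt n)$. The Kullback--Leibler divergence of the second sample law from the first is at most $1/4$, and the values of $\theta_0$ differ by $cn^{-1/2}$. Le Cam's two-point bound gives
\begin{equation}\label{eq:parametric}
\Risk\{\M(0)\}\ge cn^{-1/2}.
\end{equation}

For the term $\tau\lambda$, suppose that $\lambda>0$, and let $S:=\{j:\delta_j<\lambda\}$. This set contains no mixed triple. Hence it either consists of one index from each pure triple or lies within a pure triple. In both cases we define a line $\ell(u)$ for $|u|\le c_1\lambda$, where $c_1$ is a small constant depending on $\epsilon$. We use the constant fits $\heta_j:=\eta_j\{\ell(0)\}$. If $c_1$ is small, then on this segment the error of each fit with $j\notin S$ is at most $\lambda\le\delta_j$.

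\emph{Case 1: $S=\{j,k\}$ with $j\le3<k$.} Take $\ell$ from Lemma~\ref{lem:line}. The fits $j$ and $k$ are exact, and $|(F\circ\ell)''|\ge c\ge c\tau/\lambda$.

\emph{Case 2: $S$ lies within a pure triple.} By symmetry, let $S\subset\{1,2,3\}$. Replacing $T$ by $1-T$ if necessary, which changes the sign of $F$, we may assume that $\delta_2\ge\delta_1$. Then $\delta_2\ge\tau$. Put $b:=c_1\tau/\lambda$, and define $\ell(u)$ by
\[
(p_{00},p_{10},p_{01},p_{11})=\bigl(\tfrac14-u,\ \tfrac14-u,\ \tfrac14+u-b,\ \tfrac14+u+b\bigr).
\]
For small $c_1$ these tables lie in $\Delta$, and
\[
\eta_1=\tfrac12,\qquad \eta_3=\tfrac12+b,\qquad \eta_2=\tfrac12+\frac{b}{1/2+2u}.
\]
The first and third fits are exact, and the error of the second is at most $Cc_1^2\tau\le\delta_2$. Moreover,
\[
(F\circ\ell)''(u)=(\tfrac14+u-b)^{-2}-(\tfrac14+u+b)^{-2}\ge4b .
\]

In both cases, all six error bounds hold at every point of the segment. Apply Lemma~\ref{lem:mix} with $Q$ uniform on $[0,1]^d$, $U$ uniform on $\{-c_1\lambda,c_1\lambda\}$, $\pi^0=\ell(0)$ and $\pi^1=\ell(U)$. The bounds on the second derivative give
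\begin{equation}\label{eq:gap}
|\theta^1-\theta^0|\ge c\,(\tau/\lambda)\lambda^2=c\,\tau\lambda .
\end{equation}
Part (iii) of the lemma and \eqref{eq:parametric} complete the proof. \qed

\bigskip
\noindent
\textbf{Proof of Theorem \ref{thm:upper}: }
Write $\pi_i:=\pi(X_i)$. Let $\mathcal{F}_i$ be generated by $X_i$ and the first $i-1$ observations. Given $\mathcal{F}_i$, $W_i$ has table $\pi_i$.

\emph{Step 1: the algorithm is well defined.} Direct calculation gives $\sum_wq_w\Lambda_j(w;v,q)=1$, and so $\sum_wq_wg_i(w,q)=1$. Let $\Pi$ be the Euclidean projection onto $\Delta$. By Brouwer's theorem, the continuous map $q\mapsto\Pi\{q+g_i(\cdot,q)\}$ has a fixed point $q^*\in\Delta$. The characterization of the projection gives $\sum_w(p_w-q_w^*)g_i(w,q^*)\le0$ for all $p\in\Delta$, that is,
\[
\sum_wp_wg_i(w,q^*)\le1 .
\]
Since $g_i(w,\cdot)$ is $C$-Lipschitz, every table of $\Delta$ within $c/n$ of $q^*$ is a valid choice. The first valid grid point is $\mathcal{F}_i$-measurable.

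\emph{Step 2: accuracy in each coordinate.} By the choice of $q_i$,
\[
\Exp\Bigl(\sum_j\omega_{j,i}\Bigm|\mathcal{F}_i\Bigr)\le(1+1/n)\sum_j\omega_{j,i-1}.
\]
Hence $\Exp\omega_{j,n}\le6e$, and $\Exp\log\omega_{j,n}\le3$ by Jensen's inequality. Let $\mathrm{kl}(a,b)$ be the Kullback--Leibler divergence between Bernoulli laws. Then
\[
\Exp\bigl[\log\Lambda_j\{W_i;\heta_j(X_i),q_i\}\bigm|\mathcal{F}_i\bigr]
=\pi_i(B_j)\bigl[\mathrm{kl}\{\eta_j(\pi_i),\eta_j(q_i)\}-\mathrm{kl}\{\eta_j(\pi_i),\heta_j(X_i)\}\bigr].
\]
Sum over $i$ and take expectations. Since $2\epsilon\le\pi_i(B_j)\le1$ and $2(a-b)^2\le\mathrm{kl}(a,b)\le(a-b)^2/\{b(1-b)\}$, we obtain
\begin{equation}\label{eq:oracle}
\frac1n\sum_i\Exp\{\eta_j(q_i)-\eta_j(\pi_i)\}^2\le C(\delta_j^2+n^{-1})\qquad(j=1,\dots,6).
\end{equation}

\emph{Step 3: the expansion.} Lemma~\ref{lem:geometry}(i), applied to a triple that attains $\lambda$, gives
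\begin{equation}\label{eq:table}
\frac1n\sum_i\Exp|q_i-\pi_i|^2\le C(\lambda^2+n^{-1}).
\end{equation}
Use the branch of Lemma~\ref{lem:geometry}(ii) that corresponds to the minimum defining $\tau$. The Cauchy--Schwarz inequality, \eqref{eq:oracle} and \eqref{eq:table} then give
\[
B_n:=\frac1n\sum_i\Exp|G(\pi_i,q_i)|\le C(\tau+n^{-1/2})(\lambda+n^{-1/2}).
\]
Let $\xi_i:=\psi(W_i,q_i)-\psi(W_i,\pi_i)$. Then $|\xi_i|\le C|q_i-\pi_i|$ and $\Exp(\xi_i\mid\mathcal{F}_i)=-G(\pi_i,q_i)$. The variables $\xi_i+G(\pi_i,q_i)$ are martingale differences, so by \eqref{eq:table},
\begin{equation}\label{eq:martingale}
\Exp\Bigl|\frac1n\sum_i\xi_i\Bigr|\le B_n+Cn^{-1/2}(\lambda+n^{-1/2}).
\end{equation}
This proves \eqref{eq:expansion}. The $\psi(W_i,\pi_i)$ are independent and bounded with mean $\theta_0$, so $\Exp|\htheta-\theta_0|\le C(n^{-1/2}+\tau\lambda)$. The two rates now follow from Theorem~\ref{thm:lower} and the last paragraph of Section~\ref{sec:lower}. \qed

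\bigskip
\noindent
\textbf{Proof of Theorem \ref{thm:efficient}: }
Under (a), the right-hand side of \eqref{eq:expansion} is $o(n^{-1/2})$. Since $\psi$ is bounded and $V\ge16$, the Berry--Esseen theorem gives (b) with $\widetilde\theta_n=\htheta$. Boundedness and \eqref{eq:table} give $\Exp|\widehat V-V|\le C(\lambda_n+n^{-1/2})$, which proves the last assertion.

Conversely, assume (b). Let $\zeta_n\to0$ be the largest Kolmogorov distance in (b) from the standard normal distribution function $\Phi$. We may ignore any $n$ with $\lambda_n=0$. For the others, use the mixtures that led to \eqref{eq:gap}, all of whose components lie in $\M(\delta^{(n)})$.

By Lemma~\ref{lem:mix}(ii), as $N\to\infty$ the value of $(\theta_0,V)$ under $P_N^a$ converges in probability to a constant $(\theta^a,V^a)$. The first term in \eqref{eq:V} vanishes for $a=0$, and $p\mapsto\sum_w1/p_w$ is strongly convex on $\Delta$. Therefore
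\begin{equation}\label{eq:Vgap}
V^1-V^0\ge c\lambda_n^2 .
\end{equation}
Average the normal approximation over each mixture, and let $N\to\infty$. By Lemma~\ref{lem:mix}(i), for every real $z$,
\[
\Bigl|\Phi\bigl\{(n/V^0)^{1/2}(z-\theta^0)\bigr\}-\Phi\bigl\{(n/V^1)^{1/2}(z-\theta^1)\bigr\}\Bigr|\le2\zeta_n .
\]
Both variances lie in $[16,C]$. Taking $z=\theta^0$ shows that $\sqrt n(\theta^1-\theta^0)\to0$. Taking $z=\theta^0+(V^0/n)^{1/2}$ then shows that $V^1/V^0\to1$. Now \eqref{eq:gap} and \eqref{eq:Vgap} give (a). \qed

\bigskip
\noindent
\textbf{Proof of Theorem \ref{thm:score}: }
Fix $v$ and suppress it in the notation. We start from $\psi(\cdot,q)$, where $q$ is the table that best matches five coordinates of $v$. We then add corrections for the sets of four coordinates that can be matched much better.

\emph{Step 1: preliminary bounds.} Let $q$ minimize $e_{(5)}$ over $\Delta$, and put $D:=e_{(5)}(q)\le1$. Let $K$ be a set of five indices $j$ with $e_j(q)\le D$. Two sets of five indices share a mixed triple, so Lemma~\ref{lem:geometry}(i) gives $|p-q|\le C\{e_{(5)}(p)+D\}\le2Ce_{(5)}(p)$. Hence, for $p\in\Delta$,
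\begin{equation}\label{eq:five}
c\,(D+|p-q|)\le e_{(5)}(p)\le\max_{j\in K}e_j(p)\le C(D+|p-q|).
\end{equation}

In the rest of this proof, $I$ denotes a set of four indices. Put $\rho_I(p):=\max_{j\in I}e_j(p)$, so that $e_{(4)}=\min_I\rho_I$. Let $p_I$ minimize $\rho_I$ over $\Delta$, with minimum $\gamma_I$. Since $I$ contains a mixed triple,
\begin{equation}\label{eq:four}
|p-p_I|\le C\rho_I(p).
\end{equation}
The set $I\cap K$ has at least three elements, so it contains a mixed triple, or $\{1,2\}$, or $\{4,5\}$. In each case, Lemma~\ref{lem:geometry} gives
\begin{equation}\label{eq:G}
|G(p,q)|\le C\{\rho_I(p)+D\}\,|p-q| .
\end{equation}

\emph{Step 2: the tight sets.} Call $I$ \emph{tight} if $\gamma_I<\kappa D$, where $\kappa\in(0,\epsilon/2]$ is a small constant. We restrict $\kappa$ here and once in Step 5, each time in terms of constants that do not depend on it.

Suppose that distinct tight sets $I$ and $I'$ share a mixed triple. Then $|p_I-p_{I'}|\le C\kappa D$, so $e_j(p_I)\le C\kappa D$ for all five $j\in I\cup I'$. For small $\kappa$, this contradicts the definition of $D$.

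Regard the complement of each tight set as an edge of a graph on $\{1,\dots,6\}$. If two edges meet, their tight sets share exactly three indices, which must form a pure triple. The two edges then lie in the other pure triple. So each component that has an edge is a single edge, a path of two edges, or a triangle on a pure triple.

From each triangle delete one edge with the largest $\gamma_I$, and call the remaining tight sets \emph{retained}. Each remaining edge has an endpoint that lies on no other remaining edge. Thus each retained $I$ has an index $j(I)$ such that
\begin{equation}\label{eq:private}
j(I)\notin I,\qquad j(I)\in I'\ \text{ for every other retained } I'.
\end{equation}

\emph{Step 3: the score.} Define
\[
r_j(w):=1_{A_j}(w)-v_j1_{B_j}(w),\qquad
R_j(p):=\sum_wp_wr_j(w)=p(B_j)\{\eta_j(p)-v_j\}.
\]
On $\Delta$, $2\epsilon e_j\le|R_j|\le e_j$. If $I$ is retained, then $I\cup\{j(I)\}$ has five elements, so
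\[
\max\{\gamma_I,e_{j(I)}(p_I)\}\ge e_{(5)}(p_I)\ge D>\gamma_I .
\]
Hence $|R_{j(I)}(p_I)|\ge2\epsilon\,e_{(5)}(p_I)>0$, and we can define
\[
\alpha_I:=\frac{G(p_I,q)}{R_{j(I)}(p_I)},\qquad
\phi(w):=\psi(w,q)+\sum_{I\text{ retained}}\alpha_I\,r_{j(I)}(w).
\]
By \eqref{eq:G} and \eqref{eq:five}, $|\alpha_I|\le CD$. Therefore $|\phi(w)-\psi(w,p)|\le C(D+|p-q|)$, and \eqref{eq:close} follows from \eqref{eq:five}.

It remains to bound
\[
H(p):=F(p)-\sum_wp_w\phi(w)=G(p,q)-\sum_{I\text{ retained}}\alpha_IR_{j(I)}(p).
\]
We record two facts. First, $\partial G(p,q)/\partial p_w=\sigma_w(1/p_w-1/q_w)$. So for tables $p$ and $p'$ with entries at least $\epsilon/2$,
\begin{equation}\label{eq:gradient}
|H(p)-H(p')|\le C(D+|p-q|+|p'-q|)\,|p-p'| .
\end{equation}
Second, for retained $I$ and $p\in\Delta$,
\begin{equation}\label{eq:correction}
|\alpha_IR_{j(I)}(p)|\le CD\,e_{(5)}(p).
\end{equation}
If $j(I)\in K$, this follows from \eqref{eq:five}. Otherwise $I\subset K$, and \eqref{eq:four} gives $|q-p_I|\le CD$. The left-hand side is then at most $|G(p_I,q)|+CD|p-p_I|\le CD(D+|p-q|)$, and \eqref{eq:five} applies again.

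\emph{Step 4: reduction to the points $p_I$.} Fix $p\in\Delta$, and choose $I$ with $\rho_I(p)=e_{(4)}(p)$. If $I$ is not tight, then $D\le\rho_I(p)/\kappa$, and \eqref{eq:bias} follows from \eqref{eq:five}, \eqref{eq:G} and \eqref{eq:correction}.

If $I$ is tight, \eqref{eq:four} gives $|p-p_I|\le Ce_{(4)}(p)$, and hence $e_{(5)}(p_I)\le Ce_{(5)}(p)$. By \eqref{eq:gradient} and \eqref{eq:five}, $|H(p)-H(p_I)|\le Ce_{(4)}(p)e_{(5)}(p)$. Since $\gamma_I\le e_{(4)}(p)$, it suffices to prove that
\begin{equation}\label{eq:goal}
|H(p_I)|\le C\gamma_I\,e_{(5)}(p_I)\qquad\text{for every tight } I.
\end{equation}
If $I$ is retained, its own correction cancels $G(p_I,q)$. By \eqref{eq:private}, every other correction has its index in $I$, and so is at most $CD\gamma_I$ at $p_I$. This proves \eqref{eq:goal} for retained sets.

\emph{Step 5: a deleted set.} Let $I_1,I_2,I_3$ correspond to a triangle, with $I_3$ deleted. By symmetry, suppose that all three contain $\{1,2,3\}$. Write $\gamma:=\gamma_{I_3}$ and $M_l:=e_{(5)}(p_{I_l})$. Then $\gamma_{I_l}\le\gamma<\kappa D\le\kappa M_l$ for $l=1,2,3$.

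Let $z(u)$ be the table with $\eta_1=v_1$, $\eta_2=v_2$ and $\eta_6=u$. It is affine in $u$ and has a constant odds ratio, so $H\{z(u)\}$ is affine in $u$. Put $u_l:=\eta_6(p_{I_l})$. Then $|z(u_l)-p_{I_l}|\le\gamma\le\epsilon/2$, and \eqref{eq:gradient} gives
\begin{equation}\label{eq:project}
|H\{z(u_l)\}-H(p_{I_l})|\le C\gamma M_l\qquad(l=1,2,3).
\end{equation}
As $I_1$ and $I_2$ are retained, $|H\{z(u_l)\}|\le C\gamma M_l$ for $l=1,2$.

The points $u_1$ and $u_2$ are well separated. Indeed, $|p_{I_1}-p_{I_2}|\le2\gamma+|u_1-u_2|$, and $I_1\cup I_2$ has five elements. So $M_l\le C(\gamma+|u_1-u_2|)$ for $l=1,2$. Since $\gamma<\kappa M_l$, for small $\kappa$ we get $|u_1-u_2|\ge c\max(M_1,M_2)>0$. Also, $|u_3-u_l|\le C(M_3+M_l)$ by \eqref{eq:five}. Expressing the affine function through its values at $u_1$ and $u_2$ yields
\[
|H\{z(u_3)\}|\le C\gamma\,\frac{(M_3+M_2)M_1+(M_3+M_1)M_2}{\max(M_1,M_2)}\le C\gamma\{M_3+\min(M_1,M_2)\}.
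\]
The set $I_l\cap K$ fails to contain a mixed triple only if $I_l$ consists of $\{1,2,3\}$ and the index outside $K$. This happens for at most one $l$. Hence $|p_{I_l}-q|\le CD$ for some $l\in\{1,2\}$, and $\min(M_1,M_2)\le CD\le CM_3$. Together with \eqref{eq:project}, this proves \eqref{eq:goal} for $I_3$.

\emph{Step 6: measurability.} Fix the constant $C$ just obtained. The pairs $(v,\phi)\in[\epsilon,1-\epsilon]^6\times\mathbb{R}^4$ that satisfy \eqref{eq:bias} and \eqref{eq:close} for all $p\in\Delta$ form a compact set, and its section at every $v$ is nonempty. The lexicographically smallest point of the section is a bounded Borel function of $v$. \qed

\bigskip
\noindent
\textbf{Proof of Theorem \ref{thm:fixed}: }
At each $x$, $e_{(k)}$ is at most the largest error among any $k$ given fits. Thus its $L_2$ norm is at most $\sqrt k\,s_k$ on $\Many(s)$, and it is at most $s_k$ on $\Mloc(s)$. Both upper bounds follow from \eqref{eq:bias}, the Cauchy--Schwarz inequality and the boundedness of $\phi$.

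For the lower bounds, \eqref{eq:parametric} supplies the term $n^{-1/2}$, and we may assume that $s_4>0$. Take the line $\ell$ of Lemma~\ref{lem:line} on which $\eta_3$ and $\eta_6$ are constant. Put $u_0:=0$, $u_1:=c_1s_4/2$ and $u_2:=c_1s_5$ for a small constant $c_1$. Let $X$ be uniform on $[0,1]^d$, and define
\[
\ell_x(u):=\begin{cases}\ell(u)&\text{if }x_1\le1/2,\\ \ell(u_2-u)&\text{if }x_1>1/2.\end{cases}
\]
For $l=0,1,2$, let $P_l$ have table $\ell_x(u_l)$. Use the fits
\[
\heta_1(x):=\eta_1\{\ell_x(u_0)\},\qquad
\heta_2(x):=\eta_2\{\ell_x(u_1)\},\qquad
\heta_j(x):=\eta_j\{\ell_x(u_2)\}\quad(j\ge3).
\]
For small $c_1$, the six errors under $P_0$, $P_1$ and $P_2$ are bounded at every $x$ by
\[
(0,s_4,0,s_5,s_5,0),\qquad(s_4,0,0,s_5,s_5,0),\qquad(s_5,s_5,0,0,0,0),
\]
respectively. So all three pairs belong to $\Many(s)$. The reflection in $\ell_x$ gives $\theta_0(P_0)=\theta_0(P_2)$, while the curvature of $F\circ\ell$ gives
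\begin{equation}\label{eq:three}
|\theta_0(P_1)-\theta_0(P_0)|\ge c\,u_1(u_2-u_1)\ge c\,s_4s_5 .
\end{equation}

Now $P_1=(1-u_1/u_2)P_0+(u_1/u_2)P_2$. For any fixed score, the expectation under $P_1$ is therefore positive below both $\theta_m(P_0)$ and $\theta_m(P_2)$, and negative above both. So $\theta_m(P_1)$ lies between them. If the bias is at most $b$ under all three laws, it follows that $|\theta_0(P_1)-\theta_0(P_0)|\le2b$. With \eqref{eq:three}, this proves the first lower bound.

For the second, apply Lemma~\ref{lem:mix} with $\pi^0=\ell_x(u_1)$ and $\pi^1=\ell_x(U)$, where $U\in\{0,u_2\}$ has mean $u_1$. The sorted errors are at most $(0,0,0,s_4,s_5,s_5)$ at every $x$, so all the resulting pairs belong to $\Mloc(s)$. Part (iii) of the lemma and \eqref{eq:three} finish the proof. \qed

\bigskip
\noindent
\textbf{Proof of Theorem \ref{thm:instance}: }
By \eqref{eq:martingale}, $\Exp|\htheta-\theta_0|\le B_n+Cn^{-1/2}$. It suffices to bound the minimax risk from below by $cB_n$.

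For $p,q\in\Delta$, let $f(u):=F\{q+u(p-q)\}$ on $[0,1]$, so that $|G(p,q)|\le\max|f''|$. We can write
\[
f''(u)=J(u)\Big/\prod_w\{q_w+u(p_w-q_w)\}^2,
\]
where $J$ is a polynomial of degree at most six and the denominator lies in $[\epsilon^8,1]$. Markov's polynomial inequality gives $\max|J'|\le72\max|J|$. Divide the segment from $q$ to $p$ into 144 equal pieces. On a piece that contains a maximizer of $|J|$, we have $|J|\ge\max|J|/2$, and $J$ does not change sign. Define the gap of a piece as the mean of $F$ at its endpoints minus $F$ at its midpoint. Select the first piece with the largest absolute gap, and call its gap $\Gamma(p,q)$. Then $|\Gamma(p,q)|\ge c|G(p,q)|$.

Let $U$ consist of a uniform index $i\in\{1,\dots,n\}$, a sample from $P$, and a fair coin, all independent. Let $q(x,U)$ be the table that Algorithm~\ref{alg} issues at step $i$ on this sample when $X_i$ is replaced by $x$. Put $\Gamma:=\Gamma\{\pi(X),q(X,U)\}$. Then $\Exp|\Gamma|\ge cB_n$, so the positive or the negative part of $\Gamma$ has mean at least $cB_n/2$.

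Let $\pi^0(x,U)$ be the midpoint of the selected piece. Where the gap has the sign just chosen, let $\pi^1(x,U)$ be the endpoint indicated by the coin; elsewhere let $\pi^1=\pi^0$. The two functions have the same mean at each $x$, and $|\theta^1-\theta^0|\ge cB_n$.

Each $\eta_j$ is a ratio of linear functions, and so is monotone along segments in $\Delta$. By \eqref{eq:oracle} and the triangle inequality,
\[
\Exp\bigl[\eta_j\{\pi^a(X,U)\}-\heta_j(X)\bigr]^2\le C(\delta_j^2+n^{-1}).
\]
If the constant in $\delta'$ is large enough, Lemma~\ref{lem:mix}(ii) shows that $(P_N^a,\heta)\in\M(\delta';\heta,Q)$ with probability tending to one. Part (iii) of the lemma completes the proof. \qed

\bigskip
\noindent
\textbf{Proof of Theorem \ref{thm:seventh}: }
Put $b:=1/2-\sqrt\epsilon>0$. Let $p^+$ and $p^-$ be the tables under which $Y$ and $T$ are independent, with both means equal to $1/2+b$ and $1/2-b$, respectively. They lie in $\Delta$, and $F(p^\pm)=0$. Their average $\bar p$ has entries $1/4+\sigma_wb^2$, so $F(\bar p)>0$.

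Take $\heta_j:=\eta_j(\bar p)$ and $\widehat\vartheta:=0$. Apply Lemma~\ref{lem:mix} with $Q$ uniform on $[0,1]^d$, $\pi^0=\bar p$, and $\pi^1$ equal to $p^+$ or $p^-$ with equal probabilities. All six fits are exact under $P_N^0$, and $\widehat\vartheta$ is exact under $P_N^1$. Hence $\Risk(\M)\ge F(\bar p)/2$. \qed

\end{document}
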